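\documentclass[11pt]{article}
\usepackage{mathtools,amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}

\title{The Smallest Limiting Variance of Binary Lag Martingale Difference Sequences: Applications to Experiments with Delayed Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cx}{\leq_{\mathrm{cx}}}
\newcommand{\opsi}{\overline{\psi}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}
\maketitle

\begin{abstract}
Recent central limit theorems cover variables that are centered only given the past at lag $p$.
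Their limiting variance contains covariances of either sign, so its positivity has to be assumed.
We determine how small it can be for discrete variables.
Among count sequences with prescribed lagged conditional means, we construct one whose partial sums are smallest in convex order at all times simultaneously.
We do the same for binary sequences with lagged success probability $\theta$ and obtain the exact range of the limiting variance for every $p$ and $\theta$.
The variance can vanish if and only if $\min(\theta,1-\theta)$ is at least $1/p$ or belongs to the discrete series $1/(p+1),\,2/(2p+1),\,3/(3p+1),\ldots$.
As an application, we find the best-balanced treatment allocation that is free of selection bias when assignments are disclosed with a delay, and the shortest delay that permits bounded imbalance.
\end{abstract}

\section{Introduction}\label{sec:intro}

\citet{DH} (hereafter, DH) prove stable central limit theorems (CLTs) for \emph{lag martingale differences}, which are adapted variables satisfying $\E(X_k\mid\F_{k-p-1})=0$.
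Such variables arise as estimation errors for lagged causal effects \citep{BS,BRS}.
The simplest instance is $X_k=B_k-\theta$, where the coin toss $B_k$ has success probability $\theta$ given everything that happened at least $p+1$ steps earlier.
When $p=0$, the tosses are independent and the limiting variance $\psi$ of $n^{-1/2}\sum_{k\le n}X_k$ is $\theta(1-\theta)$.
When $p\geq1$, neighboring tosses can offset one another, and DH assume $\psi>0$ in order to studentize.
We ask how small $\psi$ can be.

Two observations are immediate.
Each covariance is at least $-\theta^2$, so $\psi>0$ when $\theta<1/(2p+1)$.
In the other direction, independent blocks of at most $p+1$ tosses with a fixed total give $\psi=0$, but only for finitely many $\theta$.
The full answer has a discrete part and a continuous part: $\psi=0$ is possible exactly when
\begin{equation}\label{eq:D}
\min(\theta,1-\theta)\in\left\{\frac1{p+1},\ \frac2{2p+1},\ \frac3{3p+1},\ \ldots\right\}\cup\left[\frac1p,\frac12\right].
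\end{equation}
We write $\D_p$ for this set of $\theta\in(0,1)$.
Thus $\D_1=\{1/2\}$, while $\D_2$ consists of $1/3,2/5,3/7,\ldots$, their reflections, and $1/2$.
From $p=3$ onward, $\D_p$ contains an interval.

We prove four results:
(i) count sequences with prescribed lagged means have an explicit least element in convex order, for arbitrary means and for lags that may diverge;
(ii) so do binary sequences with fixed $p$ and $\theta$;
(iii) the possible values of $\psi$ fill an interval $[v_p(\theta),(p+1)\theta(1-\theta)]$, with $v_p(\theta)$ given by an explicit series; and
(iv) $v_p$ vanishes exactly on $\D_p$, and $\psi$ is positive even for random, path-dependent success probabilities confined to a closed interval that misses $\D_p$.

The main tool is a rounding rule applied to the vector of forecasts of future partial sums.
We prove its optimality by finding three properties of the value function that survive backward induction.
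Propagating structure in cumulative coordinates is a familiar strategy in inventory control with lead times \citep{Zipkin}, although the properties needed here are different.

The closest earlier result is that of \citet{DZ}, who study hedging with delayed information in a binomial market.
Their volatility interval corresponds to the range $[0,(p+1)/4]$ at $\theta=1/2$.
The upper endpoint in (iii) follows from the argument they use, which goes back to \citet{Hoeffding}.
At $\theta=1/2$, the lower endpoint is reached by pairing each toss with its complement; our contribution is the lower endpoint for all other $\theta$.

A second antecedent is the sharp form of the Lov\'asz local lemma \citep{Shearer,Pegden}, which minimizes the probability of seeing no success.
Its extremal process keeps successes more than $p$ steps apart and exists only for $\theta\leq p^p/(p+1)^{p+1}$ \citep{MT}.
Our sequence coincides with that process below this threshold, and our main concern is what replaces it above.
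\citet{GKV} study extremal correlations in the smaller class of stationary $1$-dependent binary processes.
When the lag exceeds the horizon, our problem reduces to minimizing a sum with given marginals \citep{WW}.
Finally, ordered pivotal sampling \citep{DT,Chauvet} keeps the number of successes within one of its mean, and our treatment of adjacent successes borrows its device of sharing a unit between two strata.
For irrational $\theta$, however, it has nonzero covariances at arbitrarily large distances.

Section \ref{sec:definitions} gives definitions.
Section \ref{sec:basic} proves the comparison for counts, and Section \ref{sec:fixed} carries it over to binary sequences.
Section \ref{sec:variance} treats the limiting variance.
Section \ref{sec:application} gives two applications, and Section \ref{sec:conclusion} lists open questions.

\section{Lag Count and Lag Bernoulli Sequences}\label{sec:definitions}

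Let $(\F_k)_{k\geq0}$ be a filtration, with $\F_k=\F_0$ for $k<0$.
Fix numbers $\theta_k\geq0$ and lags $p_k\in\{0,\ldots,k-1\}$ such that $k-p_k$ is nondecreasing and unbounded.
A fixed lag $p$ corresponds to $p_k=\min(p,k-1)$.

\begin{definition}
An adapted sequence $(B_k)_{k\geq1}$ with values in $\{0,1,2,\ldots\}$ is a \emph{lag count sequence} if $\E(B_k\mid\F_{k-p_k-1})=\theta_k$ for all $k$.
It is a \emph{lag-$p$ Bernoulli$(\theta)$ sequence} if, in addition, $B_k\in\{0,1\}$, the lag is fixed at $p$, and $\theta_k=\theta\in(0,1)$.
\end{definition}

Put $S_n\coloneqq\sum_{k\leq n}B_k$ and $X_k\coloneqq B_k-\theta_k$, with $X_k=0$ for $k\leq0$.
We write $S\cx S'$ if $\E\phi(S)\leq\E\phi(S')$ for every convex $\phi:\R\to\R$.
For a fixed lag, the variance functional of DH is
\begin{equation}\label{eq:psi}
\opsi_n\coloneqq\frac1n\sum_{k=1}^n\xi_k,
\qquad
\xi_k\coloneqq\Var(X_k\mid\F_{k-p-1})+2\sum_{j=1}^p\Cov(X_k,X_{k-j}\mid\F_{k-p-1}).
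\end{equation}
In an \emph{array}, the sequence and its filtration may change with $n$.
DH (Theorem 2 and Section 5) show that, for uniformly bounded arrays, $n^{-1/2}\sum_{k\le n}X_k$ converges stably to $\sqrt\psi\,Z$, with $Z$ an independent standard Gaussian variable, provided that $\opsi_n\to\psi$ in probability and $\psi$ is suitably measurable.
Measurability with respect to an $\F_0$ common to all rows is enough.
We use this CLT only to interpret $\psi$.

\section{Basic Comparison}\label{sec:basic}

This section constructs the extremal count sequence and proves its optimality.

\subsection{Setup}

Let $K_r$ be the set of nondecreasing vectors in $\R^r$.
Given $y=(y_0,\ldots,y_r)\in K_{r+1}$, put $J=\lceil y_0\rceil$ and $g=J-y_0$.
The \emph{rounding step} produces a random vector $y^\circ$.
It leaves the coordinates with $y_i\geq J$ unchanged and moves the others together:
\begin{equation}\label{eq:step}
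y_i^\circ=
\begin{cases}
J&\text{with probability }1-g,\\
J-(J-y_i)/g&\text{with probability }g.
\end{cases}
\end{equation}
Then $y^\circ$ is nondecreasing, $y^\circ_0$ is an integer, $\E y^\circ=y$, and
\begin{equation}\label{eq:confined}
\lfloor y_i\rfloor\leq y_i^\circ\leq\lceil y_i\rceil\qquad\text{for all }i.
\end{equation}
If $y_0$ is an integer, then $y^\circ=y$.

Let $t(s)\coloneqq\max\{k:k-p_k-1\leq s\}$, so that $t(s)\geq s+1$.
The \emph{forecast vector} of a lag count sequence at time $s$ is
\[
Y_s\coloneqq\big(\E(S_k\mid\F_s)\big)_{s+1\leq k\leq t(s)}.
\]
The initial vector $Y_0$ consists of the partial sums of $(\theta_k)$ and is the same for all such sequences.

\begin{definition}[Rounding sequence]
Set $Y_0^*=Y_0$.
To pass from $Y_s^*$ to $Y_{s+1}^*$:
\begin{enumerate}
\item apply the rounding step and call the resulting first coordinate $S^*_{s+1}$;
\item for $k=t(s)+1,\ldots,t(s+1)$, create coordinate $k$ by adding $\theta_k$ to coordinate $k-1$;
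\item delete the first coordinate.
\end{enumerate}
\end{definition}

By \eqref{eq:confined}, the integers $S^*_0=0,S_1^*,\ldots$ are nondecreasing.
In the filtration they generate, coordinate $k$ is a martingale from its creation at time $k-p_k-1$ until it equals $S_k^*$.
Operation 2 therefore gives $\E(S_k^*-S^*_{k-1}\mid\F_{k-p_k-1})=\theta_k$, so the increments of $S^*$ form a lag count sequence.

\subsection{Optimality in Convex Order}

Call a continuous function $V$ on $K_r$ \emph{regular} if it has the following properties.
\begin{enumerate}
\item[(C)] $V$ is convex.
\item[(M)] $V(y)\leq V(y')$ whenever $y\leq y'$ coordinatewise and the last coordinates agree.
\item[(T)] $V(y\vee j)=V(y)$ for every integer $j$ not exceeding the last coordinate of $y$, where the maximum is coordinatewise.
\end{enumerate}
Condition (M) says that it is costly to resolve uncertainty early.
Condition (T) says that the timing of a success is irrelevant once it is certain to fall in the forecast window.
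Every convex function on $K_1$ is regular.
It is also immediate that if $V$ is regular on $K_{r+1}$ and $\theta\geq0$, then $(y_1,\ldots,y_r)\mapsto V(y_1,\ldots,y_r,y_r+\theta)$ is regular.
The key fact is that rounding preserves regularity too.

\begin{lemma}\label{lem:regular}
If $r\geq1$ and $V$ is regular on $K_r$, then $\widetilde V(y_0,\ldots,y_r)\coloneqq\E V(y_1^\circ,\ldots,y_r^\circ)$ is regular on $K_{r+1}$.
\end{lemma}

\begin{proof}
Fix an integer $j$ and consider the slab $\Sigma_j=\{y\in K_{r+1}:j-1\leq y_r\leq j\}$.
Put $z_i=\min(j-y_i,1)$, so that $1\geq z_0\geq\cdots\geq z_r\geq0$.
Define
\[
W(u)=V(j-u_1,\ldots,j-u_r)-V(j,\ldots,j),
\qquad
P(z)=z_0\,W(z_1/z_0,\ldots,z_r/z_0),
\]
with $P(0)=0$.
We claim that
\begin{equation}\label{eq:perspective}
\widetilde V(y)=V(j,\ldots,j)+P(z)\qquad\text{on }\Sigma_j.
\end{equation}
If $y_0>j-1$, this is \eqref{eq:step} with $g=z_0$.
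If $y_0\leq j-1$, then $z_0=1$ and rounding does not change $y\vee(j-1)$, so \eqref{eq:perspective} follows from (T).

The function $P$ is the perspective of a bounded continuous convex function, so it is continuous and convex.
It is nonincreasing in $z_0$ because $W$ is convex and $W(0)=0$.
By (M), it also does not increase when $z_1,\ldots,z_{r-1}$ are raised.
Raising $z_0$ first, we conclude that
\begin{equation}\label{eq:P-monotone}
P(z')\leq P(z)\qquad\text{if }z\leq z'\text{ and }z_r=z_r'.
\end{equation}
Hence $\widetilde V$ is continuous and satisfies (M).
Taking $j=\lfloor y_r\rfloor+1$ in \eqref{eq:perspective} gives (T).
On $\Sigma_j$, each $z_i$ is concave in $y$ and $z_r$ is affine.
Together with \eqref{eq:P-monotone} and the convexity of $P$, this shows that $\widetilde V$ is convex on each slab.

It remains to join the slabs.
Jensen's inequality gives $\widetilde V(y)\geq V(y_1,\ldots,y_r)$.
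Equality holds when $y_r$ is an integer, because both sides then equal $V(y_r,\ldots,y_r)$ by \eqref{eq:confined} and (T).
Along a line segment, $\widetilde V$ is thus continuous and piecewise convex, and it touches a convex minorant at each break point.
At such a point, its left derivative is at most that of the minorant and its right derivative is at least that of the minorant.
This proves (C).
\end{proof}

\begin{theorem}\label{thm:count}
Every lag count sequence satisfies $S_n^*\cx S_n$ for all $n$.
\end{theorem}

\begin{proof}
Fix $n$ and a convex $\phi$, which by monotone approximation we may take to be Lipschitz.
Discard all coordinates with index above $n$; this does not affect $S_n^*$.
For $s<n$, let $V_s(y)$ be the expectation of $\phi(S_n^*)$ when the construction is started from $y$ at time $s$.
Then $V_s(y)=\E U_s(y^\circ)$, where $U_{n-1}=\phi$ and, for $s<n-1$, $U_s$ is $V_{s+1}$ composed with operations 2 and 3.

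Each $V_s$ is regular, by backward induction.
If $y$ has one coordinate, then $U_s$ is convex and $V_s$ is its linear interpolation between integers.
Otherwise, $U_s$ is a regular function of the coordinates after the first, and Lemma \ref{lem:regular} applies.

Now take any lag count sequence, and let $Y'$ be obtained from $Y_s$ by conditioning on $\F_{s+1}$ instead of $\F_s$.
This vector is nondecreasing, and its first coordinate is the integer $S_{s+1}$, so $V_s(Y')=U_s(Y')$.
By the lag condition, operations 2 and 3 turn $Y'$ into $Y_{s+1}$.
Since $\E(Y'\mid\F_s)=Y_s$, Jensen's inequality gives
\[
\E V_s(Y_s)\leq\E V_s(Y')=\E V_{s+1}(Y_{s+1}),
\]
where the right side is read as $\E\phi(S_n)$ when $s=n-1$.
Chaining these inequalities yields $\E\phi(S_n^*)=V_0(Y_0)\leq\E\phi(S_n)$.
\end{proof}

The choice $\phi(x)=(1-x)_+$ bounds $\Pr(S_n=0)$, as in the local lemma.
The choice $\phi(x)=(j-x)_+$ gives an exact analogue for every $j$: the event $\{S_n<j\}$ has positive probability for all lag count sequences if and only if it does for $S^*$.

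\section{Fixed Lag Length}\label{sec:fixed}

From now on, the lag $p\geq1$ is fixed.
The rounding sequence can place two successes at the same time, so Theorem \ref{thm:count} gives only a lower bound for Bernoulli sequences.
We show that for $p\geq2$ and $\theta\leq1/2$ these collisions can be removed without changing the law of any $S_n^*$.
Lag one needs a separate construction.

\subsection{Success Times of the Rounding Sequence}

Let $p\geq2$ and $\theta_k=\theta\leq1/2$.
For $x\in(0,\theta]$, define $G_i=G_i(x)$ by
\begin{equation}\label{eq:G}
G_i=1\quad(i<0),\qquad G_0=1-x,\qquad G_i=G_{i-1}-\theta G_{i-p-1}\quad(i\geq1).
\end{equation}
For $x=\theta$, this is Shearer's recursion.
Let $N=N(x)\coloneqq\inf\{i:G_i<0\}$, which is at least $2$.
When $N$ is finite, put
\[
\rho(x)\coloneqq G_{N-p-1},\qquad f(x)\coloneqq-G_N/\rho(x).
\]
Since $G_{N-1}\geq0>G_N$, we have $\rho(x)>0$ and $f(x)\in(0,\theta]$.
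When $N=\infty$, put $\rho(x)=0$.

Let $T_j\coloneqq\min\{n:S_n^*\geq j\}$.
Let $k_j$ be the index of the first coordinate that exceeds $j-1$ at its creation, and call the excess $x_j$ the \emph{phase}.
By \eqref{eq:confined}, $x_j\in(0,\theta]$, and $(k_1,x_1)=(1,\theta)$.

\begin{lemma}\label{lem:times}
Given $(k_l,x_l)_{l\leq j}$ with $(k_j,x_j)=(k,x)$, the probability that $T_j>k+i$ is $G_i^+\coloneqq G_i(x)1\{i<N\}$.
Moreover,
\begin{equation}\label{eq:transition}
(k_{j+1},x_{j+1})=
\begin{cases}
(T_j+p+1,\ \theta)&\text{if }T_j<k+N-p\quad\text{(a \emph{restart})},\\
(k+N,\ f(x))&\text{otherwise}.
\end{cases}
\end{equation}
\end{lemma}

\begin{proof}
Regard coordinate $t$ as created at time $t-p-1$, even if this is negative.
The conditioning variables are then known at time $k-p-1$.
Call $\min\{(j-y)_+,1\}$ the \emph{deficit} of a coordinate with value $y$.
We claim that, at each time $s$ with $k-p-1\leq s<T_j$, the coordinates present satisfy
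\begin{equation}\label{eq:deficit}
\text{deficit of coordinate }k+i\;=\;G_i^+/G_{s-k}.
\end{equation}
This holds at $s=k-p-1$.
Suppose that it holds at $s$, so the first deficit is $g=G^+_{s+1-k}/G_{s-k}$.
By \eqref{eq:step}, we have $T_j>s+1$ with probability $g$, and in that case all deficits are divided by $g$.
The new coordinate has index $k+i=s+p+2$ and deficit $(G^+_{i-1}/G_{i-p-1}-\theta)_+=G_i^+/G_{i-p-1}$.
This proves \eqref{eq:deficit}, and multiplying the survival probabilities gives the law of $T_j$.

If $T_j\geq k+N-p$, the first coordinate to exceed $j$ is $k+N$, which is created with value $j-G_N/G_{N-p-1}$.
Otherwise, the rounding step at time $T_j$ sets every existing coordinate to $j$, and the next is created with value $j+\theta$.
\end{proof}

\subsection{Removing Collisions}

If $N(\theta)=\infty$, every transition is a restart and the rounding sequence is already binary.
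Otherwise, $T_j=T_{j+1}=k_{j+1}$ may occur.
To prevent this, we let the probability of $\{T_{j+1}=k_{j+1}\}$ depend on $T_j$.
The following lemma, proved in Appendix \ref{app:details}, shows that such a change can be offset at the next index so that later phases are unaffected.

\begin{lemma}\label{lem:perturb}
Suppose that $N(\theta)<\infty$, and let $x\in(0,\theta]$.
Then $N=N(x)<\infty$.
For $e\in[0,x+\theta/2]$, there is a probability vector $(\pi_0^e,\ldots,\pi_N^e)$, affine in $e$, whose tails $G_i^e\coloneqq\sum_{l>i}\pi_l^e$ equal $G_i^+$ when $e=x$ and which satisfies
\[
\pi_0^e=e,\qquad\pi_1^e\geq\theta/2,\qquad\pi_i^e=\theta G^e_{i-p-1}\quad(2\leq i<N),\qquad\pi_N^e=\{\theta-f(x)\}G^e_{N-p-1}.
\]
\end{lemma}

\begin{lemma}\label{lem:binary}
If $p\geq2$ and $\theta\leq1/2$, there is a lag-$p$ Bernoulli$(\theta)$ sequence such that $S_n$ has the same law as $S_n^*$ for each $n$.
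\end{lemma}

\begin{proof}
We may assume that $N(\theta)<\infty$.
We construct new success times, starting from $(k_1,x_1,e_1)=(1,\theta,\theta)$.
Given $T_1,\ldots,T_{j-1}$ and $(k_j,x_j,e_j)=(k,x,e)$, draw $T_j=k+i$ with probability $\pi_i^e$.
Define $(k_{j+1},x_{j+1})$ by \eqref{eq:transition}, and set
\[
e_{j+1}=
\begin{cases}
x_{j+1}&\text{if }T_j\leq k+N-2,\\
x_{j+1}(1+\pi_N^e/\pi^e_{N-1})&\text{if }T_j=k+N-1,\\
0&\text{if }T_j=k+N.
\end{cases}
\]
In the last two cases $x_{j+1}=f(x)$.
Because $\pi^e_{N-1}\geq(\theta/2)G^e_{N-p-1}$, we have
\[
e_{j+1}-x_{j+1}\leq2f(x)\{\theta-f(x)\}/\theta\leq\theta/2,
\]
so the construction can continue.
The last case ensures that $T_{j+1}>T_j$.
Let $B_t$ indicate that $t$ is one of the $T_j$, and let $(\F_s)$ be the natural filtration of $B$.

\emph{Law of the partial sums.}
Let $\A_1$ be trivial, and let $\A_{j+1}$ be generated by $T_1,\ldots,T_{j-1}$ and $\min\{T_j,\,k_j+N(x_j)-1\}$.
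Then $\A_j$ determines $(k_l,x_l)_{l\leq j}$ and $B_1,\ldots,B_{k_j-2}$, and by construction
\begin{equation}\label{eq:mean-e}
\E(e_j\mid\A_j)=x_j.
\end{equation}
Since $\pi^e$ is affine in $e$, the law of $T_j$ given $(k_l,x_l)_{l\leq j}$ is the one in Lemma \ref{lem:times}.
By induction, each $T_j$ has the same law as in the rounding sequence.
So does each $S_n$, because $\{S_n\geq j\}=\{T_j\leq n\}$.

\emph{The lag condition.}
Fix $t$ and put $s=t-p-1$.
We show that
\begin{equation}\label{eq:allocation}
\Pr(T_j=t\mid\F_s)=x_j1\{t=k_j\}+\theta1\{k_j<t<k_{j+1}\}+(\theta-x_{j+1})1\{t=k_{j+1}\}.
\end{equation}
Summing over $j$ then gives $\E(B_t\mid\F_s)=\theta$.

Induction with \eqref{eq:transition} shows that $\{k_j=k,\ x_j=x\}\in\F_{k-p-1}$.
Both sides of \eqref{eq:allocation} therefore vanish on $\{k_j>t\}$, and it suffices to work on one of these events with $t=k+i$ and $i\geq0$.
Both sides vanish if $i>N$.
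On $\{T_j>s\}$, the times $T_1,\ldots,T_{j-1}$ determine $B_1,\ldots,B_s$, so for $i\leq N$,
\[
\Pr(T_j=t\mid\F_s,T_1,\ldots,T_{j-1})=1\{T_j>s\}\,\pi_i^{e_j}/G^{e_j}_{i-p-1}.
\]
This equals $\theta1\{T_j>s\}$ for $2\leq i<N$ and $\{\theta-f(x)\}1\{T_j>s\}$ for $i=N$.
Both expressions agree with \eqref{eq:allocation}, because $T_j\leq s$ holds exactly when there is a restart with $k_{j+1}\leq t$.
For $i\in\{0,1\}$, the display equals $\pi_i^{e_j}$.
Here $s\leq k-2$ because $p\geq2$.
By \eqref{eq:mean-e}, the conditional mean of $\pi_i^{e_j}$ given $\F_s$ is thus $\pi_i^x$, which is $x$ for $i=0$ and $\theta$ for $i=1$.
This proves \eqref{eq:allocation}.
\end{proof}

\subsection{Lag One}

Let $p=1$ and $\theta\in(0,1)$.
For $q\in[0,1]$, define
\[
\big(\rho_1(q),f_1(q)\big)\coloneqq
\begin{cases}
\big(1-q,\ \theta/(1-q)\big)&\text{if }q\leq1-\theta,\\
\big(q,\ 1-(1-\theta)/q\big)&\text{if }q>1-\theta.
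\end{cases}
\]
Start from $q_0=\theta$.
Given $q_s=q$, let $B_{s+1}$ be a success with probability $q$.
If $q\leq1-\theta$, set $q_{s+1}=0$ after a success and $q_{s+1}=f_1(q)$ after a failure.
If $q>1-\theta$, set $q_{s+1}=1$ after a failure and $q_{s+1}=f_1(q)$ after a success.
In both cases $\E(q_{s+1}\mid\F_s)=\theta$, so this is a lag-$1$ Bernoulli$(\theta)$ sequence.

\begin{lemma}\label{lem:lag-one}
For each $n$, this sequence minimizes $S_n$ in convex order among lag-$1$ Bernoulli$(\theta)$ sequences.
\end{lemma}

\begin{proof}
Let $\mathcal L(z)$ be the set of laws of $I+R$, where $I$ is integer valued with mean $z$ and $R\in[0,1]$ has mean $\theta$.
For any lag-$1$ Bernoulli$(\theta)$ sequence, put $Z_s=\E(S_{s+1}\mid\F_s)$.
The law of $Z_{s+1}=S_{s+1}+\E(B_{s+2}\mid\F_{s+1})$ given $\F_s$ lies in $\mathcal L(Z_s)$.
For the sequence above, $Z_s=S_s+q_s$ is a Markov chain; call its kernel $Q$.

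We claim that $Q(z,\cdot)$ is the least element of $\mathcal L(z)$ in convex order.
By an integer shift and the symmetry $(I,R,\theta)\mapsto(1-I,1-R,1-\theta)$, we may assume that $0\leq z\leq1-\theta$.
Then $Q(z,\cdot)$ has mass $z$ at $1$ and the remaining mass at $\theta/(1-z)$.
The means agree, so it suffices to compare expectations of $(\cdot-c)_+$.
Jensen's inequality handles $c\leq\theta/(1-z)$ and $c\geq1$.
For intermediate $c$, integrality gives $(I+R-c)_+\geq(1-c)I$, whose mean $(1-c)z$ is the value under $Q(z,\cdot)$.

Hence $QU(z)=\min_{\nu\in\mathcal L(z)}\int U\,d\nu$ for convex $U$.
This minimum is convex in $z$, because a mixture of laws in $\mathcal L(z)$ and $\mathcal L(z')$ is admissible for the corresponding average of $z$ and $z'$.
Let $\bar\phi$ be the linear interpolation of a convex $\phi$ between integers.
Backward induction gives $\E\phi(S_n)=\E\bar\phi(Z_{n-1})\geq Q^{n-1}\bar\phi(\theta)$, with equality for the sequence above.
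\end{proof}

\begin{theorem}\label{thm:binary}
For every $p\geq1$ and $\theta\in(0,1)$, there is a lag-$p$ Bernoulli$(\theta)$ sequence $B^\dagger$ such that $S_n^\dagger\cx S_n$ for all $n$ and all lag-$p$ Bernoulli$(\theta)$ sequences.
\end{theorem}

\begin{proof}
For $p=1$, use Lemma \ref{lem:lag-one}.
For $p\geq2$, combine Theorem \ref{thm:count} with Lemma \ref{lem:binary}, exchanging successes and failures if $\theta>1/2$.
\end{proof}

\section{The Limiting Variance}\label{sec:variance}

Following $m$ terms of $B^\dagger$ with an independent copy of $B^\dagger$ gives another lag-$p$ Bernoulli$(\theta)$ sequence.
By Theorem \ref{thm:binary}, $\Var(S_n^\dagger)$ is therefore subadditive, and we may define
\begin{equation}\label{eq:v}
v_p(\theta)\coloneqq\lim_{n\to\infty}\frac{\Var(S_n^\dagger)}n=\inf_{n\geq1}\frac{\Var(S_n^\dagger)}n.
\end{equation}
Note that $v_p(\theta)=v_p(1-\theta)$.
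This section shows that $v_p$ bounds even a random limit $\psi$, finds its zeros, and computes it.

\subsection{Range}

\begin{lemma}\label{lem:blocks}
Consider an adapted array with $|X_k|\leq1$ and $\E(X_k\mid\F_{k-p-1})=0$.
Suppose that, for a fixed $L$, in every row and for every $s\geq0$,
\[
\gamma_-\leq\Gamma_{s,L}\coloneqq\E\bigg\{\Big(\sum_{k=s+p+1}^{s+p+L}X_k\Big)^2\ \bigg|\ \F_s\bigg\}\leq\gamma_+.
\]
Then the distance from $L\opsi_n$ to $[\gamma_--p(p+1),\ \gamma_++p(p+1)]$ tends to zero in probability.
\end{lemma}

\begin{proof}
Let $\Xi_s=\sum_{k=s+p+1}^{s+p+L}\xi_k$.
Products of terms more than $p$ apart contribute nothing to $\Gamma_{s,L}$.
The sum $\Xi_s$ accounts for all other products, along with at most $p(p+1)/2$ doubled products that straddle the left end of the block.
Thus $|\E(\Xi_s\mid\F_s)-\Gamma_{s,L}|\leq p(p+1)$.
Since $\Xi_s$ is bounded and $\F_{s+L}$-measurable, the variables $\Xi_s-\E(\Xi_s\mid\F_s)$ for $s=0,L,2L,\ldots$ are bounded martingale differences.
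Their averages vanish in $L^2$, and at most $p+L$ terms of \eqref{eq:psi} lie outside complete blocks.
\end{proof}

\begin{theorem}\label{thm:range}
For any array of lag-$p$ Bernoulli$(\theta)$ sequences, the distance from $\opsi_n$ to
\[
\big[\,v_p(\theta),\ (p+1)\theta(1-\theta)\,\big]
\]
tends to zero in probability.
Every distribution on this interval is the law of a limit $\psi$ for some such array, with $\psi$ measurable with respect to an $\F_0$ common to all rows.
\end{theorem}

\begin{proof}
Given any event of positive probability in $\F_s$, the sequence $(B_{s+p+i})_{i\geq1}$ is lag-$p$ Bernoulli$(\theta)$ in its own filtration.
Theorem \ref{thm:binary} and \eqref{eq:v} give $\Gamma_{s,L}\geq Lv_p(\theta)$.
Terms in the same residue class modulo $p+1$ are conditionally orthogonal, so the Cauchy--Schwarz inequality gives $\Gamma_{s,L}\leq L(p+1)\theta(1-\theta)$.
Apply Lemma \ref{lem:blocks} and let $L\to\infty$.

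Next, $\opsi_n$ is bounded and has mean $\Var(S_n)/n$.
If this mean tends to an endpoint of the interval, the first assertion forces $\opsi_n$ to converge to that endpoint in probability.
The lower endpoint is reached by $B^\dagger$, and the upper by independent tosses repeated $p+1$ times each.
In row $n$, use the first sequence for $\lfloor un\rfloor$ steps and an independent copy of the second thereafter.
Then $\opsi_n\to uv_p(\theta)+(1-u)(p+1)\theta(1-\theta)$.
Drawing $u\in[0,1]$ at time zero completes the proof.
\end{proof}

\subsection{Degeneracy}

The next two proofs use the martingale in the decomposition of \citet{Gordin}, as applied by DH:
\begin{equation}\label{eq:M}
M_s\coloneqq\sum_{k\leq s+p}\E(X_k\mid\F_s),
\qquad
M_s-M_{s-1}=\sum_{k=s}^{s+p}\big\{\E(B_k\mid\F_s)-\E(B_k\mid\F_{s-1})\big\}.
\end{equation}

\begin{theorem}\label{thm:zero}
We have $v_p(\theta)=0$ if and only if $\theta\in\D_p$.
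More precisely:
\begin{enumerate}
\item[(a)] If $\theta\in\D_p$, then almost surely $|S_n^\dagger-n\theta|<1$ for all $n$.
\item[(b)] If $[\alpha,\beta]\subset(0,1)$ is disjoint from $\D_p$, there is a constant $c>0$ such that $\Pr(\opsi_n\geq c)\to1$ for every adapted binary array whose possibly random means $\theta_k\coloneqq\E(B_k\mid\F_{k-p-1})$ lie in $[\alpha,\beta]$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) For $p=1$ and $\theta=1/2$, the sequence $B^\dagger$ consists of complementary pairs.
Let $p\geq2$ and $\theta\leq1/2$.
Then $\lceil k\theta\rceil\leq(k+p)\theta$ for all $k$.
This is clear if $p\theta\geq1$, and if $\theta=a/(pa+1)$, then $\lceil k\theta\rceil-k\theta\leq pa/(pa+1)=p\theta$.

Suppose that coordinates $1,\ldots,k+p$ of the rounding sequence were created with values $\theta,\ldots,(k+p)\theta$.
By \eqref{eq:confined}, the step that fixes $S_k^*$ moves only coordinates below $\lceil k\theta\rceil$.
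It leaves coordinate $k+p$ alone, so the next coordinate is created with value $(k+p+1)\theta$.
By induction and \eqref{eq:confined}, $\lfloor n\theta\rfloor\leq S_n^*\leq\lceil n\theta\rceil$ for all $n$.
Lemma \ref{lem:binary} transfers this to $S^\dagger$.

(b) Since $1/2\in\D_p$, we may assume by symmetry that $\beta<1/2$, and then $p\beta<1$.

\emph{Step 1: reduction to a finite window.}
It suffices to find $L$ and $\eta>0$ such that always $\E\{(M_{s+L}-M_s)^2\mid\F_s\}\geq\eta$.
Indeed, $M_{s+hL}-M_s$ differs by at most $2p$ from the sum in $\Gamma_{s,hL}$.
For large $h$, we get $\Gamma_{s,hL}\geq(\sqrt{h\eta}-2p)^2>p(p+1)$, and Lemma \ref{lem:blocks} applies.

Condition on an event in $\F_s$, shift time by $s$, and put $m_{k,r}=\E(B_k\mid\F_r)$ for $1\leq k\leq L+p$ and $0\leq r\leq L$.
In the filtration it generates, $(m_{\cdot,r})_r$ is a martingale with entries in $[0,1]$.
It satisfies $m_{k,k}\in\{0,1\}$ for $k\leq L$ and $m_{k,k-p-1}\in[\alpha,\beta]$ for $k>p$.
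The laws of all arrays with these properties form a weakly compact set, on which $\E(M_L-M_0)^2$ is continuous by \eqref{eq:M}.
We therefore need only exclude $M_0=\cdots=M_L$ when $L$ is large.

\emph{Step 2: a favorable path.}
Suppose that $M$ is constant on the window, and put $\lambda_k=\E(S_k\mid\F_{k-p})$ for $p\leq k\leq L$.
Then
\[
\lambda_k-\lambda_{k-1}=m_{k,k-p-1}\in[\alpha,\beta],\qquad S_k\leq\lambda_{k+p}.
\]
Let $r_1<r_2<\cdots$ be the indices at which $\lceil\lambda_k\rceil$ increases, and put $z_j=\lambda_{r_j}-\lceil\lambda_{r_j}\rceil+1\in(0,\beta]$.
Consecutive indices are at least $p$ apart, because $p\beta<1$.
They are at most $\lceil1/\alpha\rceil$ apart, so a large $L$ accommodates any prescribed number of them with $r_j+p<L$.

The time $r_j-p$ is a stopping time, and given $\F_{r_j-p}$, the integer $S_{r_j}$ has mean $\lambda_{r_j}$.
Hence $\{S_{r_j}\geq\lceil\lambda_{r_j}\rceil\}$ has positive conditional probability.
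This event belongs to $\F_{r_j}\subseteq\F_{r_{j+1}-p}$.
With positive probability, then, it occurs for all the prescribed $j$, and on such a path
\begin{equation}\label{eq:favorable}
\lambda_{r_j+p}\geq\lceil\lambda_{r_j}\rceil\qquad\text{for each }j.
\end{equation}

\emph{Step 3: counting.}
If \eqref{eq:favorable} is strict, then $r_{j+1}=r_j+p$ and $z_{j+1}\leq z_j-(1-p\beta)$.
This can happen at most $\beta/(1-p\beta)$ times in a row.
If equality holds, then $r_{j+1}=r_j+p+1$.
For large $L$, there are thus two successive cases of equality, say at $j$ and $j+a$.
Between the indices $r_j+p$ and $r_{j+a}+p$, the sequence $\lambda$ rises by exactly $a$ in exactly $pa+1$ steps.
Hence $a/(pa+1)\in[\alpha,\beta]$, a contradiction.

Finally, applying (b) to $B^\dagger$ with $\alpha=\beta=\theta$ gives $v_p(\theta)>0$ for $\theta\notin\D_p$.
\end{proof}

Part (a) shows that the hypothesis of (b) is necessary.

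\subsection{An Explicit Formula}

\begin{theorem}\label{thm:formula}
\begin{enumerate}
\item[(a)] Let $p\geq2$, $\theta<1/2$, and $\theta\notin\D_p$.
Put $\chi_0=\theta$, $\chi_{m+1}=f(\chi_m)$, and $w_m=\prod_{l<m}\rho(\chi_l)$, stopping if a weight vanishes.
Then
\[
v_p(\theta)=\theta\,\frac{\sum_{m\geq0}w_m\,c(\chi_m)}{\sum_{m\geq0}w_m},
\qquad
c(x)\coloneqq\sum_{0\leq i<N(x)-p}G_{i+p}(x)^2\left\{\frac1{G_i(x)}-\frac1{G_{i-1}(x)}\right\}.
\]
\item[(b)] Let $p=1$, and define $\chi_m$ and $w_m$ in the same way from $f_1$ and $\rho_1$.
Then
\[
v_1(\theta)=\frac{\sum_{m\geq0}w_m(1-\theta-\chi_m)^2\{1/\rho_1(\chi_m)-1\}}{1+\sum_{m\geq0}w_m}.
\]
\end{enumerate}
In both cases, the weights decay geometrically.
\end{theorem}

\begin{proof}
Appendix \ref{app:details} proves the decay of the weights.

(a) By Lemma \ref{lem:binary}, we may work with the rounding sequence.
Its increments are at most two by Lemma \ref{lem:times}, so $M_n-(S_n^*-n\theta)$ is bounded and $v_p(\theta)=\lim\E M_n^2/n$.
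The increment $M_s-M_{s-1}$ is the change in coordinate $s+p$ at the step that fixes $S_s^*$.

Assign this step to success $j$ if $k_j\leq s+p<k_{j+1}$.
With $i=s-k_j$, this means that $-p\leq i<N-p$ and $T_j\geq s$.
The last event has conditional probability $G_{i-1}$.
By \eqref{eq:deficit}, the deficit of coordinate $s+p$ then moves from $G_{i+p}/G_{i-1}$ to $G_{i+p}/G_i$ with probability $G_i/G_{i-1}$, and to zero otherwise.
The expected squared increment is therefore $G_{i+p}^2(1/G_i-1/G_{i-1})$, which vanishes for $i<0$.
A success with phase $x$ thus contributes $c(x)$ in expectation.

At a restart, the forecast vector is an integer translate of $Y_0$, so the process regenerates.
A cycle has more than $m$ successes with probability $w_m$, and its $(m+1)$st success has phase $\chi_m$.
Its expected sum of squared increments is $\sum w_mc(\chi_m)$, and its expected number of successes is $\sum w_m$.
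Because $S_n^*/n\to\theta$, its expected length is $\theta^{-1}\sum w_m$.
The renewal--reward theorem gives the formula.

(b) From the state $q$, the increment of $M$ takes two values and has mean zero.
With probability $1-\rho_1(q)$, it equals $1-\theta-q$, so its variance is $(1-\theta-q)^2\{1/\rho_1(q)-1\}$.
In that case, the state moves to $0$ or $1$ and returns to $\theta$ after one further step with zero increment.
Otherwise, it moves to $f_1(q)$.
The renewal--reward theorem applies again.
\end{proof}

For example, if $p=2$ and $\theta=1/4$, the phases alternate between $1/4$ and $1/8$.
The corresponding values of $\rho$ are $1/2$ and $3/8$, and those of $c$ are $3/128$ and $1/32$.
Hence
\[
v_2(1/4)=\frac14\cdot\frac{3/128+1/64}{1+1/2}=\frac5{768}.
\]
Independent tosses give $144/768$, and the best independent blocks of length at most three give $48/768$.
Similarly, for $p=1$ and $\theta=1/3$, the orbit $1/3,1/2,2/3,1$ is periodic and $v_1(1/3)=2/81$.
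This is one ninth of the variance of independent tosses.

\section{Application}\label{sec:application}

\subsection{Lagged Effects on Binary Outcomes}

Consider the experiment in Section 6 of DH, with independent fair assignments $A_t$ and binary outcomes $Y_t$.
Let $\F_t$ be generated by all potential outcomes and $A_1,\ldots,A_t$.
Let $\tau_t$ be the effect of $A_{t-p}$ on $Y_t$ given the earlier assignments, averaged uniformly over the later ones.
Applied to the centered outcome $Y_t-1/2$, the estimator of \citet{BS} is
\[
\hat\tau_t=(2A_{t-p}-1)(2Y_t-1)=1-2B_t,\qquad B_t\coloneqq1\{Y_t\neq A_{t-p}\},
\]
and $\E(B_t\mid\F_{t-p-1})=(1-\tau_t)/2$.

Suppose that the effects, which may depend on the treatment path, stay in a compact subinterval of $\big((p-1)/(p+1),\,1\big)$.
Theorem \ref{thm:zero}(b) then shows that the positivity assumption of DH holds automatically.
If $p=1$ and $\tau_t=1/2$ throughout, Theorem \ref{thm:range} confines the limiting variance of the estimator to $[4v_1(1/4),3/2]=[1/4,3/2]$.
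The outcomes $Y_t=A_{t-1}A_t$ attain the lower endpoint, since $B_tB_{t+1}=0$.
In general, we do not claim that fair assignments alone can generate $B^\dagger$.

\subsection{Balance Without Selection Bias}

A recruiter who can predict the next assignment can bias a trial, and balancing the arms makes assignments predictable \citep{BH,Efron}.
Suppose that assignments are disclosed with a delay, so that subject $k$ is selected knowing only $A_1,\ldots,A_{k-p-1}$.
The potential outcomes $Y_k(0)$ and $Y_k(1)$ may be arbitrary functions of these assignments.
For a target treated fraction $\theta$, the Horvitz--Thompson estimator of $\tau=n^{-1}\sum_{k\le n}\{Y_k(1)-Y_k(0)\}$ has error
\[
\hat\tau-\tau=\frac1n\sum_{k=1}^n(A_k-\theta)g_k,\qquad g_k\coloneqq\frac{Y_k(1)}\theta+\frac{Y_k(0)}{1-\theta}.
\]
Call a design \emph{free of selection bias} if this error has mean zero for every $n$ and all such outcomes.
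Taking a single $g_k$ to be an indicator shows that this holds exactly when $A$ is a lag-$p$ Bernoulli$(\theta)$ sequence.
Theorems \ref{thm:binary} and \ref{thm:zero} and equation \eqref{eq:v} now give the following.

\begin{corollary}
Among designs free of selection bias, $B^\dagger$ minimizes the expectation of every convex function of the imbalance $\sum_{k\leq n}A_k-n\theta$, for all $n$ simultaneously.
If $\theta\in\D_p$, its imbalance is always less than one in absolute value.
If $\theta\notin\D_p$, the imbalance of every such design has variance at least $nv_p(\theta)>0$.
\end{corollary}

For an allocation ratio $a:b$ with $a\leq b$ coprime, \eqref{eq:D} shows that the shortest delay permitting bounded imbalance is
\[
\left\lceil\frac{a+b-1}a\right\rceil.
\]
Permuted blocks require a delay of $a+b-1$.
Thus the ratio $9:10$ needs a delay of $2$ rather than $18$.
The irrational ratio $1:\sqrt2$, for which no permuted block exists, needs a delay of $3$.

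For the ratio $2:3$ and $p=2$, Lemma \ref{lem:binary} produces independent groups of five subjects, with the treated pair drawn as follows.
\begin{center}
\begin{tabular}{l|cccccccc}
Treated pair&$1,3$&$1,4$&$1,5$&$2,3$&$2,4$&$2,5$&$3,4$&$3,5$\\\hline
$25\times{}$probability&2&4&4&3&3&4&3&2
\end{tabular}
\end{center}
One can check directly that each subject is treated with probability $2/5$, that $A_4$ is independent of $A_1$, and that $A_5$ is independent of $(A_1,A_2)$.

\section{Conclusion}\label{sec:conclusion}

For binary lag martingale differences, we have found the least variable sequence, the exact range of the limiting variance, and the success probabilities at which that variance can vanish.

Three questions remain open.
First, Theorem \ref{thm:count} allows varying means and lags, but Theorem \ref{thm:binary} does not, and we do not know whether a binary least element always exists.
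Second, with three or more arms, bounded imbalance requires \eqref{eq:D} for every nonempty proper union of arms, and one may ask whether this suffices.
Third, Appendix \ref{app:laws} shows that every bounded law admits bounded partial sums at some finite lag, but it does not find the shortest such lag in general.

\appendix

\section{Supplement: Details for the Recursion}\label{app:details}

\begin{proof}[Proof of Lemma \ref{lem:perturb}]
Let $H_i=0$ for $i<0$, $H_0=1$, and $H_i=H_{i-1}-\theta H_{i-p-1}$ for $i\geq1$.
Comparing initial values gives $G_i(x)=H_{i+p}-xH_i$ for $i\geq-p$.
In particular, $G_i(\theta)=H_{i+p+1}$.
Since $N(\theta)<\infty$, there is a first $m\geq0$ with $H_m\leq0$, and $m>p$.
Then $G_{m-p}(x)<0$, so $N\leq m-p$.
Consequently, $H$ is positive and nonincreasing on $\{0,\ldots,N\}$.

For a sequence $F$, put $\ell(F)=f(x)F_{N-1}+\{\theta-f(x)\}F_N$.
The definition of $f$ gives $\ell(G)=0$.
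Because $N\geq2$, the ratio $\kappa=\ell(H)/\ell(H_{\cdot-1})$ lies in $(0,1]$.
Define
\[
F_i=G_i-(e-x)(H_i-\kappa H_{i-1}).
\]
Then $\ell(F)=0$, $F_i=1$ for $i<0$, and
\[
F_0=1-e>0,\qquad F_0-F_1=\theta-\kappa(e-x)\geq\theta/2,\qquad F_{i-1}-F_i=\theta F_{i-p-1}\quad(i\geq2).
\]
Suppose that $F$ first becomes negative at an index $q$ with $1\leq q<N$.
Solving the recursion forward from $q$ gives
\[
F_i=F_qH_{i-q}-\theta\sum_{l=q-p}^{q-1}F_lH_{i-l-p-1}<0\qquad(q\leq i\leq N),
\]
which contradicts $\ell(F)=0$.
Thus $F_i\geq0$ for $i<N$.
The identity $\ell(F)=0$ and the recursion at $N$ give $F_{N-1}=\{\theta-f(x)\}F_{N-p-1}$.
Setting $\pi_i^e=F_{i-1}-F_i$ for $0\leq i<N$ and $\pi_N^e=F_{N-1}$ proves the lemma.
\end{proof}

\begin{proof}[Decay of the weights in Theorem \ref{thm:formula}]
In case (a), put $\delta=1-p\theta>0$, and let $d\leq\theta$ be the distance from $\theta$ to $\delta\Z$.
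The equation $\theta=a\delta$ is equivalent to $\theta=a/(pa+1)$, so $d>0$.
Note that $G_i=1-x-i\theta$ for $0\leq i\leq p$.

If $x>\delta$, then $N=p$ and $f(x)=x-\delta$.
The orbit therefore visits $(0,\delta]$ with bounded gaps.
At such a visit, $N\geq p+1$ and $\rho(x)\leq1-x$.
If $N\geq p+2$, then also $\rho(x)\leq1-\theta$.
If $N=p+1$, then
\[
f(x)-(\theta-\delta)=\frac{x(1-\delta)}{1-x}\in[0,x].
\]
The next visit $x'$ is congruent to $f(x)$ modulo $\delta$, so $\max(x,x')\geq d$.
One of any two successive visits thus has $\rho\leq1-d$.

In case (b), $\rho_1(q)\leq\max(q,1-q)$, and $f_1(q)\to\theta$ as $q$ tends to $0$ or $1$.
Hence $\sup_q\rho_1(q)\rho_1(f_1(q))<1$.
\end{proof}

\section{Supplement: Other Bounded Laws}\label{app:laws}

Let $\mu$ be a nondegenerate centered law supported in an interval of length $R$.
Let $Q$ be its quantile function, and put $d=\int_{1/2}^1Q-\int_0^{1/2}Q>0$.
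Call $\mu$ \emph{$p$-balanceable} if some adapted sequence with uniformly bounded partial sums has $X_k\sim\mu$ given $\F_{k-p-1}$ for all $k$.

\begin{proposition}
The law $\mu$ is $1$-balanceable if and only if it is symmetric.
It is $p$-balanceable whenever $p\geq2\lceil R/d\rceil-1$.
\end{proposition}

\begin{proof}
For symmetric $\mu$, use independent pairs $(X,-X)$.
Conversely, when $p=1$, the odd terms are independent with law $\mu$, and so are the even terms.
If the partial sums are bounded by $C$, the moment generating function $m$ of $\mu$ satisfies $m(t)^n\leq e^{C|t|}m(-t)^n$ for all $n$ and $t$.
Hence $m(t)=m(-t)$.

For the second claim, let $L=\lceil R/d\rceil$.
For $u\in[-1,1]$, let $\mu_u$ be the law of $Q(V)$, where $V$ has density $1-u$ on $(0,1/2)$ and $1+u$ on $(1/2,1)$.
This law is affine in $u$ and has mean $ud$.

Generate the sequence in blocks of length $L$.
Suppose that the sum $\Sigma$ of the completed blocks satisfies $|\Sigma|\leq R$, and take $u=-\Sigma/(Ld)$.
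Draw a uniform variable $U$, and fill the next block, in random order, with the quantiles of $\mu_u$ at the levels $(i-1+U)/L$, $1\leq i\leq L$.
Each entry has conditional law $\mu_u$.
The block total has conditional mean $-\Sigma$ and, by telescoping, varies over an interval of length at most $R$.
The new value of $\Sigma$ therefore has conditional mean zero and absolute value at most $R$.
By affinity, each entry of the following block has law $\mu$ given the history before these two blocks.
This is the lag condition with $p=2L-1$.
\end{proof}

For the centered Bernoulli law with $\theta\leq1/2$, we have $R/d=1/\theta$.
Theorem \ref{thm:zero} shows that the order $R/d$ cannot be improved.

\end{document}
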